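# The Price of Local Information in Linear-Quadratic Games with Concave Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well a monopolist can price a linear-quadratic network game when each price depends only on the agent's $r$-hop neighborhood. Peer influence passes through a known, nondecreasing, concave function $f$ with bounded second derivative, normalized by $f(0)=0$ and $f'(0)=1$. We study deterministic, anonymous pricing rules, and their worst-case ratio of optimal to achieved revenue over undirected, diagonally dominant networks with bounded incentives. For linear $f$, the ratio one is attained at $r=0$. First, we prove that for every nonlinear $f$ the ratio is at least $1024/999$, however large $r$ is. Second, we construct matching rules. As $r\to\infty$, the best ratio tends to exactly $1024/999$ if $f''(0)<0$, and to an explicit constant $V_k$ if $1-f'(x)$ is asymptotic to a positive multiple of $x^{k-1}$ at zero. The limit is at most $4/3$ for every strictly concave $f$, and $4/3$ is attained. Third, for finite $k$ and networks with dominance margin $1-\theta$, the barrier disappears at radius of order $(1-\theta)^{-1/2}$. Lastly, on directed networks no radius gives a bounded ratio.

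## I. Introduction

When consumers influence one another, a discount offered to one of them changes the demand of many. Linear-quadratic network games [1] are a standard model of this effect. Candogan, Bimpikis and Ozdaglar [2] solved the monopolist's problem in this model. They found that on an undirected network the optimal prices do not depend on the network at all.

Cai, Zhang and Wai [3] showed that this conclusion fails when influence passes through a strictly concave interaction function. They defined the *price of information* (PoI) as the ratio of the optimal revenue to the revenue of the prices that would be optimal without externalities, and they bounded it from below. Their bound concerns one particular price vector. It leaves open whether a different markup, or a look at each agent's surroundings, would remove the loss.

This paper answers that question. We let the monopolist know the interaction function and everything within $r$ hops of the agent being priced, and we optimize over all deterministic ways of using this information. We call the resulting worst-case ratio the *price of local information*.

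The closest earlier works are [2] and [3]. Bracale and Michailidis [4] also observe that nonlinearity makes optimal prices depend on the network, in a model with nonlinear individual utilities. Fainmesser and Galeotti [5] study pricing from degree information. Cohen, Perakis and Pindyck [6] bound the loss of a simple price in a single market with unknown demand, and our constants arise from a similar comparison of demand curves. Lower bounds through indistinguishable neighborhoods are a classical technique in distributed computing [7], [8]. Locality and communication in network optimization are studied in [9], [10], where the goal is to approximate the optimizer. That goal differs from ours: with linear interaction the optimal actions depend on distant agents, yet the optimal prices do not.

Under the assumptions in Sec. II, we obtain the following results.

- On undirected networks, the price of local information is at least $1024/999$ for every radius and every nonlinear interaction function. It equals $1$ for the linear function, so no value in between occurs.
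- The bound is sharp. For interaction functions with a finite order of contact with their tangent at zero, we find the exact large-radius limit, which depends only on that order. Over strictly concave functions, the smallest limit is $1024/999$ and the largest is $4/3$.
- For finite order of contact, we determine the order of the radius needed to pass the barrier, in terms of the dominance margin. We also show that on directed networks every local rule has an unbounded ratio.

The bound in [3] holds instance by instance for one strategy. Ours hold in the worst case against all local strategies. They show that the network knowledge called for in [3] has to be global.

## II. Network Game & Local Pricing

We use the model of [3]. Agent $i\in\{1,\dots,n\}$ faces a price $p_i\in\mathbb R$, chooses $x_i\ge0$, and receives

$$
U_i=\Big(\sum_j G_{ij}f(x_j)+a_i-p_i\Big)x_i-b_ix_i^2 .
$$

The matrix $\mathbf G$ is nonnegative with zero diagonal. Put $B_i=2b_i$, $\mathbf B=\mathrm{Diag}(B_i)$ and $\mathbf L=\mathbf B-\mathbf G$. Scalar functions act on vectors entrywise, and $s_+=\max\{s,0\}$.

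**Assumption 1.** The function $f:\mathbb R_+\to\mathbb R_+$ is nondecreasing, concave and twice differentiable, with $f(0)=0$, $f'(0)=1$, and $f''\ge-K$ for some $K>0$.

**Assumption 2.** We have $\mathbf G=\mathbf G^\top$, and $\sum_jG_{ij}<B_i$ and $0<a_i\le AB_i$ for all $i$. The constant $A>0$ is arbitrary and fixed throughout.

These are the regularity and dominance conditions of [3, Theorem 1] for undirected networks, with two additions. The condition $f'(0)=1$ is the normalization of [3, Corollary 1] with the smallest Lipschitz constant. The bound $A$ is needed only for our upper bounds. An *instance* is a triple $(\mathbf a,\mathbf b,\mathbf G)$ of any size that satisfies Assumption 2.

Define $\phi(x)=x-f(x)$. This function is convex and nondecreasing, with $\phi(0)=\phi'(0)=0$ and $\phi''\le K$. In particular, $\phi(x)/x$ is nondecreasing.

A Nash equilibrium (NE) is a fixed point of

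$$
T_{\mathbf p}(\mathbf x)=\big(\mathbf B^{-1}(\mathbf a-\mathbf p+\mathbf Gf(\mathbf x))\big)_+ .
$$

This map preserves order and is a contraction in the maximum norm. Hence the NE $\mathbf y$ is unique, and for $\mathbf w\ge\mathbf 0$,

$$
T_{\mathbf p}(\mathbf w)\le\mathbf w\ \Rightarrow\ \mathbf y\le\mathbf w,\qquad T_{\mathbf p}(\mathbf w)\ge\mathbf w\ \Rightarrow\ \mathbf y\ge\mathbf w. \tag{1}
$$

Let

$$
E(\mathbf x)=\mathbf B\mathbf x-\mathbf Gf(\mathbf x)=\mathbf L\mathbf x+\mathbf G\phi(\mathbf x),\qquad Q(\mathbf x)=\mathbf x^\top E(\mathbf x),\qquad J(\mathbf x)=\mathbf a^\top\mathbf x-Q(\mathbf x).
$$

Since $p_i=a_i-E_i(\mathbf y)$ whenever $y_i>0$, the revenue $\mathbf p^\top\mathbf y$ equals $J(\mathbf y)$. Conversely, each $\mathbf x\ge\mathbf 0$ is the NE at the prices $\mathbf a-E(\mathbf x)$. By [3, Proposition 1], $J$ is strongly concave and its maximizer $\mathbf x^\star$ is positive. Thus $F(\mathbf x^\star)=\mathbf a$, where $F=\nabla Q$ is given by

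$$
F_i(\mathbf x)=2B_ix_i-\sum_jG_{ij}\big(f(x_j)+f'(x_i)x_j\big)=2(\mathbf L\mathbf x)_i+\sum_jG_{ij}\big(\phi(x_j)+\phi'(x_i)x_j\big).
$$

Write $J^\star=J(\mathbf x^\star)$. The matrix $\mathbf L$ is positive definite and $\mathbf L^{-1}$ is entrywise nonnegative. For $\mathbf v\ge\mathbf 0$ we have $Q(\mathbf v/2)\le Q(\mathbf v)/4$, so $J^\star\ge J(\mathbf v/2)\ge J(\mathbf v)/2+Q(\mathbf v)/4$. Therefore

$$
\mathbf v^\top\mathbf L\mathbf v\le Q(\mathbf v)\le4J^\star-2J(\mathbf v). \tag{2}
$$

The *$r$-view* of agent $i$ is the weighted subnetwork induced by the agents within $r$ hops of $i$, together with their parameters $(a_j,b_j)$. It is rooted at $i$ and taken up to isomorphism. An *$r$-local rule* is any function from $r$-views to prices. Such a rule is deterministic and anonymous. It may depend on $f$ and $A$, and its computation is unrestricted. Define

$$
PoI_r(f)=\inf_{r\text{-local rules}}\ \sup_{\text{instances}}\ \frac{J^\star}{J(\mathbf y)},
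$$

where $\mathbf y$ is the NE at the rule's prices and the ratio is $\infty$ if $J(\mathbf y)\le0$. This quantity is nonincreasing in $r$, and we denote its limit by $PoI_\infty(f)$. For $\theta<1$, we define $PoI_r(f,\theta)$ in the same way over the instances with $\sum_jG_{ij}\le\theta B_i$ for all $i$.

The network agnostic strategy $\mathbf p=\mathbf a/2$ of [3] is one $0$-local rule. It is optimal for $f(x)=x$ [2, Corollary 1], so $PoI_0(f)=1$ in that case.

## III. Main Results

We first prove a lower bound that holds for every radius. We then construct rules that match it, and finally examine what it takes to pass it.

### A. A Barrier for Local Rules

For real $k\ge2$, define

$$
\lambda_k=\left(\frac{(k+1)^{k+1}}{(4k)^k}\right)^{1/(k-1)},\qquad V_k=\frac1{4\lambda_k(1-\lambda_k)}.
$$

The number $\ln(4\lambda_k)$ is the mean of $\ln(1+1/s)$ over $s\in[1,k]$. Hence $\lambda_k$ decreases from $\lambda_2=27/64$ to $\lambda_\infty:=1/4$, and $V_k$ increases from $V_2=1024/999$ to $V_\infty:=4/3$. For finite $k$ we also use

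$$
\omega=\frac{k+1}{4k\lambda_k},\qquad\text{which satisfies}\qquad \omega^k=\frac1{(k+1)\lambda_k},\quad \omega^{k-1}=\frac{4k}{(k+1)^2}. \tag{3}
$$

In particular, $\omega<1$ and $(k+1)\lambda_k>1$.

**Theorem 1.** *Let $f$ satisfy Assumption 1 and be nonlinear. If $\phi(x)=O(x^k)$ as $x\to0$ for some $k\ge2$, then*

$$
PoI_r(f)\ge V_k\qquad\text{for every } r\ge0 .
$$

*The condition always holds with $k=2$, so $PoI_r(f)\ge1024/999$.*

See Appendix A for the proof. It uses a ring and two paths, all with identical agents and equal link weights. On the ring, consumption is limited by the concavity of $f$, which calls for a high price. On a long path it is limited by the two ends, and the game is almost linear. Most agents have the same view in both networks. The monopolist could try to repair the long path by subsidizing the agents who see an end, but on a short path such subsidies would make the revenue negative.

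The three networks can be replaced by a single ring and two copies of it with some links deleted. The theorem therefore also holds for rules that know $n$.

### B. Optimal Local Pricing

Suppose that $f(x)<x$ for all $x>0$. Then $\phi$ is a bijection of $\mathbb R_+$, and we set $X=\phi^{-1}(A)$. Start from $\mathbf z^0=\mathbf 0$, and let $z_i^{t+1}$ be the unique solution $s\ge0$ of

$$
2B_is-f'(s)\,(\mathbf G\mathbf z^t)_i=a_i+(\mathbf Gf(\mathbf z^t))_i . \tag{4}
$$

Given a radius $r\ge1$, a threshold $\tau>0$ and a weight $\lambda\in[1/4,1/2]$, consider the prices

$$
\mathbf u=(\mathbf z^r-\tau\mathbf 1)_+,\qquad \mathbf p=\mathbf a-E(\mathbf u)-\lambda\big(\mathbf a-F(\mathbf u)\big). \tag{5}
$$

By induction, $z_i^t$ is determined by the $(t-1)$-view of $i$, so (5) is an $r$-local rule. It takes the prices that implement $\mathbf u$ and lowers them by $\lambda\nabla J(\mathbf u)$. Where consumption is large, $\mathbf u$ is close to $\mathbf x^\star$ and the rule is nearly exact. Where $\mathbf u$ vanishes on a whole neighborhood, the rule charges $(1-\lambda)a_i$.

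**Lemma 1.** *Under Assumptions 1 and 2, suppose that $f(x)<x$ for $x>0$. Define $d_0=X$ and $d_{t+1}=d_t-\phi(d_t)/2$, so that $d_t\to0$. If $d_r\le\tau$, then the NE $\mathbf y$ under (5) satisfies:*

1. *$\mathbf x^\star\le X\mathbf 1$ and $\mathbf 0\le(\mathbf x^\star-\tau\mathbf 1)_+-\mathbf u\le d_r\mathbf 1$;*
2. *$\mathbf y\ge\mathbf u$ and $\mathbf a=F(\mathbf u)+\lambda^{-1}\big(E(\mathbf y)-E(\mathbf u)\big)$;*
3. *$\|\mathbf u-\mathbf x^\star\|_\infty$ and $\|\mathbf y-\mathbf x^\star\|_\infty$ are at most $\gamma(\tau):=\phi^{-1}\big(2(1+KX)\tau\big)$.*

See Appendix B for the proof. These estimates do not depend on the size of the network or on its dominance margin. They still give no revenue guarantee by themselves, since all the revenue may come from agents who consume less than $\tau$. The choice of $\lambda$ takes care of those agents.

We say that $f$ has *order* $k<\infty$ if $\phi'(x)/x^{k-1}$ tends to a finite positive limit as $x\to0$. This implies $k\ge2$ and $f(x)<x$ for $x>0$. If $f''(0)<0$, the order is $2$.

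**Theorem 2.** *Let $f$ satisfy Assumption 1, with $f(x)<x$ for $x>0$.*

1. *We have $PoI_\infty(f)\le4/3$.*
2. *If $f$ has order $k$, then $PoI_\infty(f)=V_k$.*

*For small $\tau$ and large $r$, the rule (5) comes arbitrarily close to these guarantees, with $\lambda=1/4$ in the first case and $\lambda=\lambda_k$ in the second.*

The proof, in Appendix C, splits the revenue comparison into one inequality for each link. This is in the spirit of smoothness arguments for the price of anarchy [11]. Theorems 1 and 2 together give the following.

**Corollary 1.** *If $f$ satisfies Assumption 1 and is strictly concave, then*

$$
\frac{1024}{999}\le PoI_\infty(f)\le\frac43 .
$$

*The left inequality is an equality if $f''(0)<0$. The right one is an equality if $\phi(x)=O(x^k)$ as $x\to0$ for every $k$.*

### C. Dominance Margin & Directed Networks

The hard instances of Theorem 1 have a dominance margin that shrinks as $r$ grows. The next result shows that this is necessary, and gives the scale.

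**Theorem 3.** *Let $f$ satisfy Assumption 1 and have order $k$. Let $\theta\to1$ and $r=r(\theta)\to\infty$. Then*

$$
PoI_r(f,\theta)\to\begin{cases}V_k&\text{if } r\sqrt{1-\theta}\to0,\\ 1&\text{if } r\sqrt{1-\theta}\to\infty.\end{cases}
$$

*Moreover, for all $r\ge1$ and $\theta<1$,*

$$
\frac1{PoI_r(f,\theta)}\ge1-\frac{4(4+KX)}{r(r+1)(1-\theta)}. \tag{6}
$$

See Appendix D for the proof. The bound (6) is an application of Nesterov's accelerated method [12]; the new part is the first limit.

The theorem also bounds how far the algorithm of [3] can be improved. Any deterministic, anonymous method that uses $t$ rounds of communication between neighbors is a $(t+1)$-local rule. This includes the projected gradient method of [3] with a step size fixed in advance. To guarantee a fixed ratio below $V_k$, such a method needs $\Omega((1-\theta)^{-1/2})$ rounds, and this order suffices.

Finally, symmetry of $\mathbf G$ cannot be dropped from Theorem 2. For directed networks, a view records the directions of links, and hops may be taken in either direction.

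**Proposition 1.** *Let $f$ satisfy Assumption 1, possibly with $f(x)=x$. In Assumption 2, replace $\mathbf G=\mathbf G^\top$ by $\frac12\sum_j(G_{ij}+G_{ji})<B_i$ for all $i$, as in [3, Assumption 3]. Then every $r$-local rule has an infinite worst-case ratio.*

See Appendix E for the proof.

## IV. Numerical Examples

The table evaluates our formulas; no simulation is involved. The second row contains the two functions used in the experiments of [3].

| $f(x)$ | order | $1-\lambda$ | $PoI_\infty(f)$ |
|---|---|---|---|
| $x$ | – | $1/2$ | $1$ |
| $\ln(1+x)$ or $0.1\ln(1+10x)$ | $2$ | $37/64$ | $1024/999\approx1.025$ |
| $(1-\epsilon)x+\epsilon\ln(1+x)$, $0<\epsilon\le1$ | $2$ | $37/64$ | $1024/999$ |
| $\tanh x$ | $3$ | $\approx0.615$ | $\approx1.056$ |
| $x(1+x^4)^{-1/4}$ | $5$ | $\approx0.653$ | $\approx1.103$ |
| $\int_0^x(1-e^{-1/s})\,ds$ | infinite | $3/4$ | $4/3$ |

The third row shows that the barrier does not shrink as $f$ approaches the linear function.

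To see where $1024/999$ comes from, take order $2$ and charge every agent $(1-\lambda)a_i$. To leading order, this earns the fraction $4\lambda(1-\lambda)$ of the optimum on the long path of Appendix A, and the fraction $\frac{3\sqrt3}{2}(1-\lambda)\sqrt\lambda$ on the ring. The path favors $\lambda=1/2$ and the ring favors $\lambda=1/3$. The two fractions meet at $\lambda=27/64$, where both equal $999/1024$.

## V. Conclusions

On undirected networks, any nonlinearity in the interaction function causes a worst-case revenue loss that no fixed radius of information removes. We found the exact limiting loss for functions of finite order, and its extreme values over strictly concave functions. We have not determined the rate at which $PoI_r(f)$ converges, or the exact limit for nonlinear functions that are linear near zero. Rules that use randomness or agent identities are also outside our results.

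## Appendix

### A. Proof of Theorem 1

Let $P_n$ be the path with $n$ agents, $B_i=1$ and link weights $\theta/2$, where $1/2\le\theta<1$. With $y_0=y_{n+1}=0$,

$$
\mathbf y^\top\mathbf L\mathbf y=(1-\theta)\|\mathbf y\|^2+\frac\theta2\sum_{i=0}^n(y_{i+1}-y_i)^2\ge\frac{\|\mathbf y\|_\infty^2}{4n}. \tag{7}
$$

If $J(\mathbf y)>0$, the left side is at most $\mathbf a^\top\mathbf y\le n\|\mathbf a\|_\infty\|\mathbf y\|_\infty$. Thus on $P_n$,

$$
J(\mathbf y)>0\ \Rightarrow\ \|\mathbf y\|_\infty\le4n^2\|\mathbf a\|_\infty. \tag{8}
$$

Put $e(x)=x-\theta f(x)=\phi(x)+(1-\theta)f(x)$. This function is convex and strictly increasing.

**Lemma 2.** *Consider a sequence of triples $(r,\theta,\xi)$, with $\theta<1$ and with $\xi>0$ bounded, along which*

$$
(r+1)^2\,\frac{e(\xi)}{\xi}\to0,\qquad \limsup\frac{e(\omega\xi)}{e(\xi)}\le\omega^k .
$$

*Then $\liminf PoI_r(f,\theta)\ge V_k$.*

*Proof.* Let $\rho=e(\xi)/\xi$, so that $\rho\ge1-\theta$ and $\rho\ge\phi(\xi)/\xi$. Set $m=2r+2$ and $\alpha=e(\xi)/\lambda_k$. Choose integers $\ell$ with $\ell/m\to\infty$ and $\ell^2\rho\to0$. Far enough along the sequence,

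$$
\alpha\le A,\quad \theta\ge\tfrac12,\quad \ell>m,\quad (1-\theta)\ell^2\le1,\quad \alpha\ell^2\le\xi .
$$

The three instances are $P_m$, $P_\ell$ and a ring with at least $2r+3$ agents. Each has $a_i=\alpha$, $B_i=1$ and link weights $\theta/2$.

Fix an $r$-local rule. We may assume that it earns positive revenue on all three. All agents of the ring have the same view, so they pay a common price $(1-\lambda)\alpha$ for some real $\lambda$. The $o(1)$ terms below do not depend on the rule.

*Case 1: $\lambda\ge\lambda_k$.* The NE of the ring is $\bar y\mathbf 1$, where $e(\bar y)=\lambda\alpha\ge e(\xi)$. So $\bar y\ge\xi$. The revenue per agent at a common action $x$ is the concave function $R(x)=x(\alpha-e(x))$. By (3),

$$
\frac{R(\omega\xi)}{R(\xi)}=\frac{\omega\big(1-\lambda_ke(\omega\xi)/e(\xi)\big)}{1-\lambda_k}\ge\frac{\omega k}{(k+1)(1-\lambda_k)}-o(1)=V_k-o(1).
$$

In particular $R(\omega\xi)>R(\xi)$, and concavity gives $R(\bar y)\le R(\xi)$. The ratio on the ring is therefore at least $V_k-o(1)$.

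*Case 2: $\lambda<\lambda_k$.* We work on $P_\ell$. Let $\mathbf h=\mathbf L^{-1}\mathbf 1$ and $H=\mathbf 1^\top\mathbf h$. The vector $h^\circ_i=i(\ell+1-i)\le\ell^2$ satisfies $(\mathbf L\mathbf h^\circ)_i=\theta+(1-\theta)h_i^\circ\in[1,2]$. Hence $\mathbf h^\circ/2\le\mathbf h\le\mathbf h^\circ$, and $H\ge\ell^3/12$.

Since $\alpha h_j/2\le\xi$, we have $\phi(\alpha h_j/2)\le\rho\alpha h_j/2$. Also $\mathbf h^\top\mathbf G\mathbf h\le\ell^2H$. It follows that

$$
J^\star\ge J(\alpha\mathbf h/2)\ge\frac{\alpha^2H}{4}(1-\rho\ell^2). \tag{9}
$$

Next we bound the NE $\mathbf y$ of $P_\ell$ under the rule. Let $\mathbf y'$ be the NE of $P_m$ under the rule. Reflection of $P_m$ preserves views, so $y'_{r+1}=y'_{r+2}$. By (8), $\mathbf y'\le4m^2\alpha\mathbf 1$. Define a vector on $P_\ell$ by

$$
w_i=y'_{\min\{i,\ \ell+1-i,\ r+1\}} .
$$

An agent $i\le r+1$ has the same view in $P_\ell$ as in $P_m$, and $\mathbf w$ agrees with $\mathbf y'$ at $i$ and its neighbors. So $T_{\mathbf p}(\mathbf w)_i=w_i$. The same holds at the other end.

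Every remaining agent has the view of a ring agent and satisfies $w_{i-1}=w_i=w_{i+1}$. For such an agent,

$$
T_{\mathbf p}(\mathbf w)_i=(\lambda\alpha+\theta f(w_i))_+\le w_i+\lambda_k\alpha .
$$

As $f$ is $1$-Lipschitz and $\mathbf 1+\mathbf G\mathbf h=\mathbf h$, we get

$$
T_{\mathbf p}(\mathbf w+\lambda_k\alpha\mathbf h)\le T_{\mathbf p}(\mathbf w)+\lambda_k\alpha\mathbf G\mathbf h\le\mathbf w+\lambda_k\alpha\mathbf h .
$$

By (1), $\mathbf y\le\mathbf w+\lambda_k\alpha\mathbf h$. Writing $\mathbf 1^\top\mathbf y=s\alpha H$, we obtain $0\le s\le\lambda_k+48m^2/\ell^2$.

The Cauchy–Schwarz inequality gives $(\mathbf 1^\top\mathbf y)^2\le H\,\mathbf y^\top\mathbf L\mathbf y$. Since $\lambda_k<1/2$,

$$
J(\mathbf y)\le\alpha^2H\,s(1-s)\le\alpha^2H\big(\lambda_k(1-\lambda_k)+o(1)\big).
$$

With (9), the ratio on $P_\ell$ is at least $V_k-o(1)$. ∎

To prove the theorem, fix $r$. We claim that there is a bounded sequence $\xi$ with

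$$
\phi(\xi)>0,\qquad \phi(\xi)/\xi\to0,\qquad \limsup\phi(\omega\xi)/\phi(\xi)\le\omega^k .
$$

If the zero set of $\phi$ is $[0,x_0]$ with $x_0>0$, take $\xi\downarrow x_0$. Otherwise, since $f$ is nonlinear, $\phi>0$ on $(0,\infty)$. Suppose that $\phi(\omega x)\ge c\,\phi(x)$ for some $c>\omega^k$ and all $x\in(0,x_1]$. Then $\phi(\omega^jx_1)\ge c^j\phi(x_1)$ for all $j$, which contradicts $\phi(x)=O(x^k)$. So a suitable sequence $\xi\to0$ exists.

Now choose $\theta<1$ with $(1-\theta)\xi=o(\phi(\xi))$. Then $e(\xi)=(1+o(1))\phi(\xi)$ and $e(\omega\xi)=\phi(\omega\xi)+o(\phi(\xi))$. Lemma 2 applies, and $PoI_r(f)\ge PoI_r(f,\theta)$ completes the proof. ∎

### B. Proof of Lemma 1

Write $\mathbf x=\mathbf x^\star$.

*Part 1.* At a largest coordinate $x_i$, the equation $F_i(\mathbf x)=a_i$ gives $2B_ix_i\le B_i(A+f(x_i)+x_i)$. So $\phi(x_i)\le A$, that is, $x_i\le X$.

The left side of (4) is continuous, strictly increasing and unbounded in $s$, and it is nonpositive at $s=0$. Hence the solution exists, is unique, and is nondecreasing in $\mathbf z^t$. Since $\mathbf x$ is a fixed point of the iteration, $\mathbf z^t\le\mathbf z^{t+1}\le\mathbf x$.

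Suppose that $\mathbf x-\mathbf z^t\le d_t\mathbf 1$. Concavity gives $f(x_j)-f(z_j^t)\le f(d_t)$ and $f'(x_i)\le f'(z_i^{t+1})\le1$. Therefore

$$
2B_i(x_i-z_i^{t+1})=\sum_jG_{ij}\big[f(x_j)-f(z_j^t)+f'(x_i)x_j-f'(z_i^{t+1})z_j^t\big]\le B_i\big(f(d_t)+d_t\big).
$$

Thus $\mathbf x-\mathbf z^{t+1}\le d_{t+1}\mathbf 1$. Part 1 follows by induction.

*Part 2.* The function $F_i$ is nonincreasing in each coordinate $j\ne i$. So (4) and $\mathbf z^{r-1}\le\mathbf z^r$ give $F(\mathbf z)\le\mathbf a$ for $\mathbf z=\mathbf z^r$.

We check that $F(\mathbf u)\le\mathbf a$ as well. If $u_i=0$, then $F_i(\mathbf u)\le0$. If $u_i>0$, then $z_i-u_i=\tau$, while $0\le z_j-u_j\le\tau$ for all $j$ and $f'(z_i)\le f'(u_i)$. Hence

$$
F_i(\mathbf z)-F_i(\mathbf u)\ge2B_i\tau-2\tau\sum_jG_{ij}\ge0 .
$$

It follows that $\mathbf a-\mathbf p\ge E(\mathbf u)$, and (1) gives $\mathbf y\ge\mathbf u$. Then $\mathbf a-\mathbf p+\mathbf Gf(\mathbf y)\ge\mathbf B\mathbf u\ge\mathbf 0$, so the positive part in $T_{\mathbf p}(\mathbf y)$ is inactive. Thus $E(\mathbf y)=\mathbf a-\mathbf p$, which rearranges to the stated identity.

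*Part 3.* By Part 1, $\mathbf 0\le\mathbf x-\mathbf u\le2\tau\mathbf 1$, and $2\tau\le\gamma:=\gamma(\tau)$. We have

$$
\mathbf a-\mathbf p-E(\mathbf x)=E(\mathbf u)-E(\mathbf x)+\lambda\big(F(\mathbf x)-F(\mathbf u)\big).
$$

Using $f'(u_i)u_j-f'(x_i)x_j\le2\tau KX$ and $\lambda\le1/2$, its $i$th entry is at most

$$
(2\lambda-1)B_i(x_i-u_i)+2\tau(1+KX)B_i\le B_i\phi(\gamma).
$$

On the other hand, $E_i(\mathbf x+\gamma\mathbf 1)-E_i(\mathbf x)\ge B_i(\gamma-f(\gamma))=B_i\phi(\gamma)$. So $E(\mathbf x+\gamma\mathbf 1)\ge\mathbf a-\mathbf p$, and (1) gives $\mathbf y\le\mathbf x+\gamma\mathbf 1$. The lower bound on $\mathbf y$ follows from $\mathbf y\ge\mathbf u$. ∎

### C. Proof of Theorem 2

The lower bound in Part 2 is Theorem 1. We prove the two upper bounds together. Take $\lambda=\lambda_k$ and $V=V_k$, with $k=\infty$ in Part 1. Put $\mu=1/\lambda\in(2,4]$, so that $V(\mu-1)=\mu^2/4$. Write $\mathbf x=\mathbf x^\star$.

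Fix $\epsilon\in(0,1/12)$. We will choose a number $\sigma$, then $\tau$, then $r$, all independently of the instance.

*Step 1: decomposition over links.* By Lemma 1,

$$
VJ(\mathbf y)-J^\star=\big[F(\mathbf u)+\mu(E(\mathbf y)-E(\mathbf u))\big]^\top(V\mathbf y-\mathbf x)-VQ(\mathbf y)+Q(\mathbf x).
$$

For real $x,y,u$ and for agents $i,j$, define

$$
q(x,y,u)=\big(\mu y-(\mu-2)u\big)(Vy-x)-Vy^2+x^2,
$$

$$
N_{ij}=(Vy_i-x_i)\big[\mu\phi(y_j)-(\mu-1)\phi(u_j)+\phi'(u_i)u_j\big]-Vy_i\phi(y_j)+x_i\phi(x_j).
$$

Let $s_i=B_i-\sum_jG_{ij}>0$, and write $\Delta v=v_i-v_j$ on a link $\{i,j\}$. By symmetry of $\mathbf G$,

$$
\mathbf v^\top\mathbf L\mathbf w=\sum_is_iv_iw_i+\sum_{\{i,j\}}G_{ij}\Delta v\,\Delta w .
$$

Hence

$$
VJ(\mathbf y)-J^\star=\sum_is_i\,q(x_i,y_i,u_i)+\sum_{\{i,j\}}G_{ij}\big[q(\Delta x,\Delta y,\Delta u)+N_{ij}+N_{ji}\big]. \tag{10}
$$

For $\mathbf v\ge\mathbf 0$, let $Q_{ij}(\mathbf v)=(\Delta v)^2+v_i\phi(v_j)+v_j\phi(v_i)$. Then $\sum_{\{i,j\}}G_{ij}Q_{ij}(\mathbf v)\le Q(\mathbf v)$. Considering whether the smaller of $v_i,v_j$ is below half the larger gives

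$$
Q_{ij}(\mathbf v)\ge g(\max\{v_i,v_j\}),\qquad g(s):=\tfrac s2\,\phi\big(\tfrac s2\big). \tag{11}
$$

The function $g$ is increasing and positive on $(0,\infty)$.

On a given link, put $S=Q_{ij}(\mathbf x)+Q_{ij}(\mathbf y)$. We will show that the bracket in (10) is at least $-2\epsilon S$. Once $\tau$ is chosen, we take $r$ so large that

$$
d_r\le\tau,\qquad d_r^2\le g(\tau),\qquad 3Xd_r\le\epsilon g(\tau). \tag{12}
$$

*Step 2: the quadratic terms.* Let $\zeta=\mu y/2-x$ and $\kappa=(\mu-2)/(2(\mu-1))$. Expanding gives

$$
q(x,y,u)=\zeta^2-\kappa\mu u\zeta+\kappa(\mu-2)ux .
$$

Since $\mu^2\le8(\mu-1)$ on $[2,4]$, we have $\kappa^2\mu^2/4\le\kappa(\mu-2)$. Completing the square in $\zeta$ yields, for all real $x,y,u$,

$$
q(x,y,u)\ge\kappa(\mu-2)\,u(x-u),\qquad\text{where } 0<\kappa(\mu-2)<1. \tag{13}
$$

So the first sum in (10) is nonnegative.

On a link with $\max\{x_i,x_j\}\le\tau$, we have $\Delta u=0$ and hence $q(\Delta x,\Delta y,\Delta u)\ge0$. On any other link, $S\ge g(\tau)$. Let $\mathbf u^\circ=(\mathbf x-\tau\mathbf 1)_+$. Both $(s-\tau)_+$ and $s-(s-\tau)_+$ are nondecreasing in $s$, so $\Delta u^\circ(\Delta x-\Delta u^\circ)\ge0$. Lemma 1 gives $|\Delta u-\Delta u^\circ|\le d_r$. Therefore $\Delta u(\Delta x-\Delta u)\ge-3Xd_r$ and $|\Delta u|\le|\Delta x|+d_r$.

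By (12) and (13), every link thus satisfies

$$
q(\Delta x,\Delta y,\Delta u)\ge-\epsilon S,\qquad |\Delta u|\le2\sqrt S. \tag{14}
$$

*Step 3: the terms $N_{ii}$.* These are defined by taking $j=i$ in the formula for $N_{ij}$. Drop the index $i$, and recall that $0\le u\le\min\{x,y\}$.

In Part 1, we have $\mu=4$ and $V=4/3$. Let $\chi(s)=\phi(s)-\phi(u)-\phi'(u)(s-u)$ for $s\ge u$, and let $\chi=0$ on $[0,u]$. Then $\chi$ is convex and nonnegative, and substitution gives

$$
N_{ii}=\phi'(u)\,q(x,y,u)+4(y-x)\chi(y)+x\chi(x).
$$

The first term is nonnegative by (13). The rest is nonnegative if $x\le y$ or $y=0$. If $x>y>0$, then $\chi(x)\ge(x/y)\chi(y)$, so the rest is at least $(2y-x)^2\chi(y)/y$. Thus $N_{ii}\ge0$.

In Part 2, there is $c>0$ with $\phi(s)\sim cs^k$ and $s\phi'(s)\sim cks^k$ as $s\to0$. Uniformly for $x,y\le M$, as $M\to0$,

$$
N_{ii}=c\,\Psi(u)+o(M\phi(M)),\qquad \Psi(u):=(Vy-x)\big[\mu y^k+(k+1-\mu)u^k\big]-Vy^{k+1}+x^{k+1}.
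$$

We claim that $\Psi(u)\ge0$. By (3), $k+1>\mu$. If $Vy\ge x$, then

$$
\Psi(u)\ge\Psi(0)=\frac{\mu^2}4y^{k+1}-\mu xy^k+x^{k+1}.
$$

Again by (3), the right side is minimized over $x\ge0$ at $x=\omega y$, where it equals zero. If $Vy<x$, then $u\le y$ gives

$$
\Psi(u)\ge\Psi(y)=Vky^{k+1}-(k+1)xy^k+x^{k+1}.
$$

This is nonnegative by Young's inequality and $V\ge1$.

In both parts, therefore, $N_{ii}\ge-o(M\phi(M))$ uniformly for $x,y\le M$.

*Step 4: links with small actions.* Let $M=\max\{x_i,x_j,y_i,y_j\}$ and $D=M\phi'(M)$. Suppose that $4KM\le1$. In the vector that attains $M$, the other end of the link has action at least $M-\sqrt S$. Convexity of $\phi$ then gives

$$
M\phi(M)\le S+D\sqrt S .
$$

Integrating $2\phi'\phi''\le2K\phi'$ gives $\phi'(M)^2\le2K\phi(M)$. So $D^2\le2KM(S+D\sqrt S)$. As $2KM\le1/2$, this forces $D\le\sqrt S$. Consequently,

$$
M\phi(M)\le2S,\qquad D\le2\sqrt{KMS}.
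$$

On $[0,M]$, the function $\phi$ is $\phi'(M)$-Lipschitz, and $|Vy_i-x_i|\le4M/3$. With (14) and $|\Delta x|,|\Delta y|\le\sqrt S$, we get

$$
|N_{ij}-N_{ii}|\le D\Big[\tfrac43\mu\big(|\Delta y|+|\Delta u|\big)+V|\Delta y|+|\Delta x|\Big]\le20D\sqrt S\le40\sqrt{KM}\,S .
$$

The same bound holds for $|N_{ji}-N_{jj}|$. By Step 3, there is $\sigma\in(0,1]$, depending only on $f$ and $\epsilon$, such that

$$
M\le\sigma\ \Rightarrow\ N_{ij}+N_{ji}\ge-\epsilon S .
$$

*Step 5: links with large actions.* Suppose that $M>\sigma$, so that $S\ge g(\sigma)$ by (11). The sum $N_{ij}+N_{ji}$ is a fixed continuous function of $(x_i,x_j,y_i,y_j,u_i,u_j)$, and it is uniformly continuous on $[0,X+1]^6$. When $\mathbf y=\mathbf u=\mathbf x$, it equals

$$
(V-1)\,x_ix_j\big(\phi'(x_i)+\phi'(x_j)\big)\ge0 .
$$

By Lemma 1, $\mathbf y$ and $\mathbf u$ are within $\gamma(\tau)$ of $\mathbf x$, and $\gamma(\tau)\to0$ as $\tau\to0$. We can therefore choose $\tau$ so that $N_{ij}+N_{ji}\ge-\epsilon g(\sigma)\ge-\epsilon S$.

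*Step 6: summation.* Insert these bounds into (10), and apply (2) to $\mathbf x$ and to $\mathbf y$:

$$
VJ(\mathbf y)-J^\star\ge-2\epsilon\big(Q(\mathbf x)+Q(\mathbf y)\big)\ge-2\epsilon\big(6J^\star-2J(\mathbf y)\big).
$$

Thus $(V-4\epsilon)J(\mathbf y)\ge(1-12\epsilon)J^\star$ on every instance. Letting $\epsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 3

Suppose that $r\sqrt{1-\theta}\to0$. Theorem 2 gives $\limsup PoI_r(f,\theta)\le V_k$. For the lower bound, choose $\xi$ with

$$
\frac{\phi(\xi)}{\xi}=\frac{\sqrt{1-\theta}}{r+1}.
$$

Then $\xi\to0$, so $\phi(\omega\xi)/\phi(\xi)\to\omega^k$. Both $(1-\theta)\xi/\phi(\xi)$ and $(r+1)^2\phi(\xi)/\xi$ equal $(r+1)\sqrt{1-\theta}$, which tends to zero. Hence Lemma 2 applies.

It remains to prove (6), which implies the second limit. Let $\|\mathbf v\|_B^2=\mathbf v^\top\mathbf B\mathbf v$, and let $\mathcal C=[0,X]^n$, which contains $\mathbf x^\star$. On $\mathcal C$, the Hessian of $Q$ has diagonal entries in $[2B_i,(2+KX)B_i]$. The absolute values of the other entries of row $i$ sum to at most $2B_i$. So $-J$ is convex on $\mathcal C$, and its gradient is $\Lambda$-Lipschitz for $\|\cdot\|_B$, with $\Lambda=4+KX$.

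We use Nesterov's method [12, Theorem 2] with the prox-function $\frac12\|\cdot\|_B^2$. Starting from $\mathbf v^0=\mathbf 0$, it computes

$$
\hat{\mathbf v}^t=\Pi\big(\mathbf v^t+\Lambda^{-1}\mathbf B^{-1}\nabla J(\mathbf v^t)\big),\qquad \tilde{\mathbf v}^t=\Pi\Big(\Lambda^{-1}\mathbf B^{-1}\sum_{s=0}^t\tfrac{s+1}2\nabla J(\mathbf v^s)\Big),
$$

$$
\mathbf v^{t+1}=\tfrac2{t+3}\,\tilde{\mathbf v}^t+\tfrac{t+1}{t+3}\,\hat{\mathbf v}^t,
$$

where $\Pi$ clips each coordinate to $[0,X]$. Under the convexity and smoothness just verified, that theorem states

$$
J^\star-J(\hat{\mathbf v}^t)\le\frac{2\Lambda\|\mathbf x^\star\|_B^2}{(t+1)(t+2)}.
$$

By induction, $\hat v_i^t$ is determined by the $t$-view of $i$. The prices $\mathbf a-E(\hat{\mathbf v}^{r-1})$ therefore form an $r$-local rule, with revenue $J(\hat{\mathbf v}^{r-1})$. Finally, (2) gives $(1-\theta)\|\mathbf x^\star\|_B^2\le\mathbf x^{\star\top}\mathbf L\mathbf x^\star\le2J^\star$. This proves (6). ∎

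### E. Proof of Proposition 1

Take $N>r+1$ and $n=2N-1$. Let $B_i=1$ and $G_{i+1,i}=\theta\in[1/2,1)$, with all other weights zero. Revenue still equals $J(\mathbf y)$, and the quadratic form of $\mathbf L$ is that of $P_n$. So (7) and (8) remain valid.

Let $0<\eta<\alpha\le A$. In the first instance, all $a_i$ equal $\eta$. The second instance differs only in that $a_N=\alpha$. We may assume that the rule earns positive revenue on both.

The agents $1,\dots,N-r-1$ have the same views in the two instances and are influenced only by one another. Hence they take the same actions in both. By (8), the NE of the second instance satisfies $y_{N-r-1}\le4n^2\eta$ and $\mathbf y\le4n^2\alpha\mathbf 1$. By the identity in (7),

$$
J(\mathbf y)\le\alpha y_N+4n^3\eta\alpha-\frac{(y_N-y_{N-r-1})^2}{4(r+1)}\le(r+1)\alpha^2+8n^3\eta\alpha .
$$

Now let $\theta\to1$, $\alpha\to0$ and $\eta/\alpha\to0$, with $N$ fixed. The vector $x_i=\frac\alpha2\min\{i,2N-i\}$ has $J(\mathbf x)\ge\alpha^2N/4-o(\alpha^2)$. The worst-case ratio is therefore at least $N/(4(r+1))$, and $N$ is arbitrary. ∎
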